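# On the Distribution of Cycles of Growing Length in Random Prime-Degree Cyclic Lifts of Large Fully-Connected Protographs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how far the known description of cycles in random quasi-cyclic (QC) LDPC codes extends when the cycle length $c$ grows with the lifting degree $N$. For fixed $c$, Dehghan and Banihashemi showed that inevitable cycles, when present, dominate the expected number of $c$-cycles, and that the variance is $\mathcal O(N)$. We consider a fixed fully-connected $J\times L$ protograph with $J\ge3$ and $L\ge100$, prime $N$, and even $c\to\infty$ with $c=o(\sqrt N)$. With $d=(J-1)(L-1)$, we prove that almost all $c$-cycles are inevitable if and only if $c=o(N^{2/d})$. At the scale $N^{2/d}$, the number of cycles is not concentrated, and its limit law is that of the theta series of a random lattice. We find the asymptotic mean throughout this range of $c$, and the asymptotic variance for $c=\mathcal O(N^{2/d})$. The latter shows that the linear variance bound has the optimal order in $N$. The main tool is a local limit theorem for closed self-avoiding walks, which also gives the asymptotic number of inevitable cycles.

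## I. Introduction

Cycles in the Tanner graph of a low-density parity-check (LDPC) code affect iterative decoding, and their distribution has been studied for several random ensembles. Quasi-cyclic (QC) codes, which are cyclic lifts of a protograph, differ from the other ensembles in having *inevitable cycles* [2]. These come from closed walks in the protograph that use every edge equally often in the two directions.

In [1], Dehghan and Banihashemi studied the number $N_c$ of $c$-cycles in a random cyclic lift of degree $N$, for fixed $c$. Let $T_1$ be the number of walks that give inevitable $c$-cycles. They proved $E(N_c)=NT_1+\mathcal O(1)$ and $\mathrm{Var}(N_c)=\mathcal O(N)$. Thus, if $T_1>0$, the count is concentrated and almost all $c$-cycles are inevitable. For ensembles without the QC structure, the fixed-length Poisson laws have been extended to lengths logarithmic in the size of the graph [4]–[7]. We are not aware of a limit law for cycle counts of growing length in cyclic lifts of a fixed protograph.

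In this work, we locate the length at which the conclusions of [1] fail, for fully-connected $J\times L$ protographs with $J\ge3$, $L\ge100$, and prime $N$. Put $d=(J-1)(L-1)$. We show that there are constants $\mu,\sigma>0$ with
$$T_1\sim\frac{\mu^c}{c\,(\sigma c)^{d/2}},$$
and that, if $(\sigma c)^{d/2}/N\to\tau\in(0,\infty)$, then
$$\frac{N_c}{NT_1}\ \longrightarrow\ \sum_{y\in\mathcal L}\exp\big(-\pi\tau^{-2/d}|y|^2\big)$$
in distribution. Here $\mathcal L$ is a Haar-random lattice of covolume one in $\mathbb R^d$. Concentration and the dominance of inevitable cycles therefore extend to $c=o(N^{2/d})$, and both fail at the scale $N^{2/d}$.

The closest earlier result is due to Marklof and Strömbergsson [8]. They expressed the limit laws of the diameter and of the shortest homologically nontrivial cycle of a random circulant graph through random lattices. We take the passage to a random lattice from their work. Counting closed geodesics in a homology class with characters is also classical [9]; see [10] for graphs. Such counts allow self-intersections, however, and at our lengths only an exponentially small fraction of backtrackless walks can lift to cycles.

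We thus need to count self-avoiding walks. In high dimensions, the usual tool is the lace expansion [11], [12]; a different method for weakly self-avoiding walks is given in [13]. For $\mathbb Z^d$ with $d$ large, the lace expansion gives an upper bound of the conjectured order on the number of self-avoiding polygons [12, Ch. 6]. We need an asymptotic equality, and we prove it for our graphs without the lace expansion. The proof uses walks with finite memory, as in [12], [14], and a Fourier level-set estimate in the spirit of Halász [15].

Section II contains the definitions, and Section III states the results. The local limit theorem is proved in Section IV. In Section V, we calculate the mean, the variance and the limit law of $N_c$. Section VI concludes the paper, and Appendix I proves two auxiliary lemmas.

## II. Definitions and Notations

Throughout, $G$ is the fully-connected protograph with $J\ge3$ check nodes and $L\ge100$ variable nodes, and $d=(J-1)(L-1)$. Implied constants, and positive constants denoted by $\delta$, depend only on $J$ and $L$. The length $c$ is even.

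The exponent matrix $[p_{ij}]$ has independent uniform entries in $\mathbb Z_N$. In the cyclic lift $\tilde G$, copy $x$ of check node $i$ is joined to copy $x+p_{ij}$ of variable node $j$. We denote the number of $c$-cycles of $\tilde G$ by $N_c$.

The *flow* of a walk $w$ in $G$ is the matrix $f(w)\in\mathbb Z^{J\times L}$ whose $(i,j)$ entry counts the traversals from $i$ to $j$ minus those from $j$ to $i$. A walk is closed exactly when its flow lies in the lattice $H$ of integer matrices with zero row and column sums. The flows of the 4-cycles through the edge $(J,L)$, each taken in one direction, form a basis of $H$. Hence $H$ has rank $d$. We rescale the standard inner product of $\mathbb R^{J\times L}$ so that $H$ has covolume one in its real span $H_{\mathbb R}\cong\mathbb R^d$.

A walk lifts to closed walks exactly when its flow belongs to
$$\Lambda=\Big\{h\in H:\ \sum_{i,j}p_{ij}h_{ij}\equiv0\pmod N\Big\}.$$
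A cycle of $\tilde G$ is *inevitable* if its projection has zero flow.

For $m\in\{1,2,\ldots,\infty\}$, a walk is *$m$-avoiding* if no subwalk of positive length at most $2m$ has zero flow. Such a walk is backtrackless. For $m=\infty$, we call it *self-avoiding*. A nonempty backtrackless walk with zero flow has length at least three times the girth [3, Theorem 2.7], and hence at least $12$ in $G$.

An *arc* of a closed walk of length $c$ is a subwalk of length between $1$ and $c-1$, which may wrap around the starting point. Let $\mathcal W_c$ be the set of closed walks of length $c$ that start at a check node and have no arc with zero flow. Let $W_c(h)$ be the number of these with flow $h$. Then
$$T_1=W_c(0)/c$$
is the number of prime zero-permutation walks of [1], counted up to rotation and reversal. A $c$-cycle of $\tilde G$ has $c/2$ check nodes and two directions, so
$$N_c=\frac Nc\,\big|\{w\in\mathcal W_c:\ f(w)\in\Lambda,\ \text{and no arc of }w\text{ has flow in }\Lambda\}\big|.\tag{1}$$

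## III. Cycles of Growing Length in Random Cyclic Lifts

### A. Main Result

For a lattice $\mathcal L\subset\mathbb R^d$ and $\tau>0$, define
$$\Theta_\tau(\mathcal L)=\sum_{y\in\mathcal L}e^{-\pi\tau^{-2/d}|y|^2}.$$
Also let
$$\kappa_d=2\sum_{r,s\ge1,\ \gcd(r,s)=1}(r^2+s^2)^{-d/2}.$$

**Theorem 1.** *Fix $J\ge3$ and $L\ge100$. There are constants $\mu,\sigma>0$ such that, with $V_c=(\sigma c)^{d/2}$, we have $T_1\sim\mu^c/(cV_c)$. Let $c\to\infty$, let $N$ be prime with $c^2/N\to0$, and put $t=V_c/N$. Then:*

*(a) $E(N_c)\sim NT_1(1+t)\sim NT_1+\mu^c/c$.*

*(b) $\displaystyle E\Big|\frac{N_c}{NT_1}-\sum_{h\in\Lambda}e^{-\pi|h|^2/(\sigma c)}\Big|=o(1+t)$.*

*(c) If $t$ is bounded, then $\mathrm{Var}(N_c)\sim\kappa_d\,N\,T_1^2\,V_c$.*

*(d) If $t\to0$ or $t\to\infty$, then $N_c/E(N_c)\to1$ in probability. If $t\to\tau\in(0,\infty)$, then $N_c/(NT_1)$ converges in distribution to $\Theta_\tau(\mathcal L)$, where $\mathcal L$ is a Haar-random lattice of covolume one in $\mathbb R^d$.*

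**Corollary 1.** *Under the assumptions of Theorem 1, the fraction of $c$-cycles that are inevitable tends to one in probability if and only if $c=o(N^{2/d})$. If $c=\Theta(N^{2/d})$, then $N_c/E(N_c)$ does not converge in probability to a constant.*

**Remark 1.** By (c), for every sufficiently large fixed $c$ and all primes $N\ge V_c$,
$$\mathrm{Var}(N_c)\ge\tfrac12\kappa_dT_1^2V_c\,N.$$
The bound $\mathcal O(N)$ of [1] thus has the optimal order. The form of $\kappa_d$ is familiar from Rogers' second moment formula for random lattices [16].

### B. Intermediate Results

Theorem 1 rests on two results. The first is proved in Section IV, and the second is known.

**Theorem 2.** *Fix $J\ge3$ and $L\ge100$. There are $\mu,\sigma>0$ such that, with $V_c=(\sigma c)^{d/2}$ and $c\to\infty$:*

*(a) $W_c(0)\sim\mu^c/V_c$, and $\max_hW_c(h)=\mathcal O(W_c(0))$.*

*(b) $\displaystyle\sum_{h\in H}\Big|\frac{W_c(h)}{W_c(0)}-e^{-\pi|h|^2/(\sigma c)}\Big|=o(V_c)$. In particular, $|\mathcal W_c|\sim\mu^c$.*

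*(c) For $u\ge1$, there are $\mathcal O(\mu^u)$ self-avoiding walks of length $u$, and $\mathcal O(\mu^uu^{-d/2})$ with any prescribed flow.*

**Theorem 3** (Goldstein and Mayer [17]). *Fix $d\ge2$, and let $\Lambda_N$ be uniform among the sublattices of index $N$ in $\mathbb Z^d$. As $N\to\infty$ through primes, $N^{-1/d}\Lambda_N$ converges in distribution to the Haar probability measure on $\mathrm{SL}_d(\mathbb R)/\mathrm{SL}_d(\mathbb Z)$.*

**Remark 2.** A walk arriving at a check node has $d^6$ backtrackless continuations of length $12$, and at least one of them has zero flow. Thus $\mu^{12}\le d^6-1$. For $N^{2/d}\ll c\ll\sqrt N$, the count $N_c\approx\mu^c/c$ is therefore exponentially smaller than $d^{c/2}/c$, the expression given in [1] for random bi-regular graphs at fixed $c$.

## IV. Self-Avoiding Walks in the Base Graph

### A. Concatenation of Walks

For a probability distribution $\nu$ on $\mathbb Z^D$, let $\|\nu\|_\infty$ be its largest atom and $\hat\nu$ its characteristic function. The following lemma is proved in Appendix I.

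**Lemma 1.** *Suppose that every residue class modulo $2\mathbb Z^D$ has $\nu$-probability at most $\rho$. Then, for $k\ge2$ and with respect to the uniform probability measure on the torus,*
$$\int|\hat\nu|^k\le\big(11\rho+(3/4)^{k/2-1}\big)\|\nu\|_\infty .$$

A *step* is a walk of length two from a check node to a different check node. An $n$-step walk has a *check sequence* $I=(i_0,\ldots,i_n)$, in which consecutive entries differ. Fix $m\le\infty$. Let $a(I)$ be the number of $m$-avoiding walks with check sequence $I$, and let $\nu_I$ be the distribution of the flow of a uniformly chosen one.

We use the constants
$$b=0.96,\qquad \rho_{2j}=\frac{(2j-1)!!}{92^{\,j}},\qquad\rho=2\cdot10^{-20},\qquad n_0=92\cdot300.$$
Stirling's formula gives $\rho_{92}\le\sqrt2\,e^{-46}<\rho$. Put
$$s_1=\frac1{92},\qquad s_n=\rho_{2\lfloor n/2\rfloor}\ \ (2\le n<92),\qquad s_n=\rho\min\{1,(n_0/n)^5\}\ \ (n\ge92).$$

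**Lemma 2.** *For every $m\le\infty$ and every check sequence $I$ with $n\ge1$ steps:*

*(i) if $I$ is the concatenation of $I'$ and $I''$, then $a(I)\ge b\,a(I')a(I'')$;*

*(ii) $\|\nu_I\|_\infty\le s_n$.*

*Proof.* We use induction on $n$. For $n=1$, there are $L$ walks with distinct flows, and both claims hold. Let $n\ge2$.

*Proof of (i).* We may assume that both parts contain a step. Choose independent uniform $m$-avoiding walks $w'$ and $w''$ with check sequences $I'$ and $I''$.

Split $I''$ into $I_1$ and $I_2$ after $r$ steps. By induction, the first $r$ steps of $w''$ have a prescribed flow with probability at most
$$s_r\,a(I_1)a(I_2)/a(I'')\le s_r/b.$$
The same bound holds for the first $2r-1$ edges. Indeed, their flow determines the variable node at which they end, and hence the flow of the first $2r$ edges. The same estimates apply to suffixes of $w'$.

If $w'w''$ is not $m$-avoiding, then a suffix of $w'$ of length $u\ge1$ and a prefix of $w''$ of length $v\ge1$ have opposite flows. If $w'w''$ backtracks, we may take $u=v=1$. Otherwise, $u+v$ is even and at least $12$. By independence, a given pair $(u,v)$ contributes probability at most $s_r/b$, where $r=\lceil\max(u,v)/2\rceil$.

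The only pairs with $r\le3$ are $(1,1)$ and $(6,6)$. Each larger $r$ arises from at most $4r-2$ pairs. The failure probability is therefore at most
$$\frac1b\Big(\frac2{92}+\sum_{j=2}^{45}16j\rho_{2j}+\sum_{r\ge92}4rs_r\Big).$$
Here $2/92<0.0218$, and the terms $j=2,3,4$ are less than $0.0114$, $0.001$ and $0.0001$. The terms with $j\ge5$ total at most $16400\rho_{10}<0.0024$. The last sum is less than $10^{-9}$. The whole expression is less than $0.037/0.96<1-b$, which proves (i).

*Residue classes.* Let $r\le n$ be even and positive. Suppose first that the variable nodes of the last $r$ steps are chosen independently and uniformly. Let $[\varepsilon_{ij}]$ be a matrix of independent uniform signs. By Fourier inversion modulo two, the flow of these steps lies in a given residue class with probability at most
$$E\prod_{k=n-r+1}^{n}\Big|\frac1L\sum_{j=1}^L\varepsilon_{i_{k-1}j}\,\varepsilon_{i_kj}\Big|\le\frac{(r-1)!!}{L^{r/2}}.$$
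The last bound follows from Hölder's inequality, since each inner sum is a sum of $L$ independent signs.

If $I_0$ consists of the first $n-r$ steps of $I$, then (i) gives $a(I)\ge b^rL^ra(I_0)$. Since $b^2L\ge92$, it follows that
$$\text{every residue class modulo two has }\nu_I\text{-probability at most }\rho_r.\tag{2}$$

*Proof of (ii).* For $n\le n_0$, the claim follows from (2). For $n>n_0$, split $I$ into parts $I_1,\ldots,I_{300}$, each with at least $\lfloor n/300\rfloor\ge\max(92,n/304)$ steps. By induction, $\|\nu_{I_k}\|_\infty\le304^5s_n$. By (2) with $r=92$, each $\nu_{I_k}$ satisfies the hypothesis of Lemma 1. Using (i), Fourier inversion and Hölder's inequality, we obtain
$$\|\nu_I\|_\infty\le b^{-299}\|\nu_{I_1}*\cdots*\nu_{I_{300}}\|_\infty\le b^{-299}\big(11\rho+(3/4)^{149}\big)\,304^5\,s_n.$$
The three numerical factors are less than $2.1\cdot10^5$, $5\cdot10^{-19}$ and $2.6\cdot10^{12}$. Their product is less than one. ∎

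Let $a_n$ be the number of $m$-avoiding $n$-step walks from a given check node, so that $a_0=1$ and $a_1=L(J-1)$. Summing (i) over check sequences gives $b\,a_na_{n'}\le a_{n+n'}\le a_na_{n'}$. By Fekete's lemma, $\lambda_m=\lim a_n^{1/n}$ exists, and
$$\lambda_m^n\le a_n\le\lambda_m^n/b.\tag{3}$$
Any $m$-avoiding walk becomes a sequence of steps after we remove at most one edge from each end. Hence, uniformly in $m$, the numbers of $m$-avoiding walks of length $u\ge1$, in total and with a prescribed flow, are
$$\mathcal O(\lambda_m^{u/2})\qquad\text{and}\qquad\mathcal O(\lambda_m^{u/2}u^{-5}),\tag{4}$$
respectively.

### B. Closed Walks with Finite Memory

Let $m$ be finite. Denote by $\mathcal C_n$ the set of closed $n$-step walks whose periodic repetition is $m$-avoiding.

For $\theta\in H_{\mathbb R}$, we define a matrix $M_\theta$ indexed by the $m$-avoiding $m$-step walks. If $\omega$ and $\omega'$ are the first and last $m$ steps of an $m$-avoiding $(m+1)$-step walk, the $(\omega,\omega')$ entry is $e^{\mathrm i\langle\theta,y\rangle}$, where $y$ is the flow of the first step. All other entries are zero. A subwalk of length at most $2m$ meets at most $m+1$ steps, so
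$$\operatorname{tr}M_\theta^n=\sum_{w\in\mathcal C_n}e^{\mathrm i\langle\theta,f(w)\rangle}.$$
Reversal of walks shows that these traces are real. Thus $M_\theta$ has a real characteristic polynomial.

The entries of $M_0^n$ sum to $Ja_{n+m}$, so $M_0$ has spectral radius $\lambda_m$. An entry of $M_0^{2m}$ counts certain $m$-step walks between two prescribed check nodes, and is at most $La_{m-1}$. By (3), the Frobenius norm satisfies
$$\|M_\theta^{2m}\|_F^2\le La_{m-1}\cdot Ja_{3m}=\frac J{J-1}\,a_1a_{m-1}a_{3m}\le1.7\,\lambda_m^{4m}.\tag{5}$$

Let $z(\theta)$ be an eigenvalue of $M_\theta/\lambda_m$ of largest modulus. We have $|z(\theta)|\le1$, and we may take $z(0)=1$. By (5) and Schur's inequality, the $4m$-th powers of the moduli of all eigenvalues of this matrix sum to at most $1.7$. Each of them, other than that of $z(\theta)$, is thus at most $0.85$. Hence
$$\big|\lambda_m^{-n}\operatorname{tr}M_\theta^n-z(\theta)^n\big|\le2\cdot0.85^{\,n/(4m)}\qquad(n\ge4m).\tag{6}$$
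Also, $z(\theta)$ is real whenever $|z(\theta)|^{4m}>0.85$, because otherwise its conjugate would be a second such eigenvalue.

For walks that are not closed, we use the following lemma, proved in Appendix I.

**Lemma 3.** *Let $Q$ be a complex square matrix with $\|Q\|_F^2\le1.7$, and let $\varrho$ be the maximum of $0.95$ and the spectral radius of $Q$. Then the operator norm of $Q^k$ is at most $C\varrho^k$, for an absolute constant $C$.*

**Lemma 4.** *Let $q$ be a sufficiently large odd integer, and let $m=q^{10}$. There is $v_m>0$ such that, uniformly for $q^{36}\le n\le q^{38}$:*

*(i) $|\mathcal C_n|=(1+\mathcal O(q^{-2}))\lambda_m^n$, and the number of walks in $\mathcal C_n$ with any given flow $h\in H$ is*
$$\frac{\lambda_m^n}{(2\pi v_mn)^{d/2}}\Big(e^{-|h|^2/(2v_mn)}+\mathcal O(q^{-2})\Big);\tag{7}$$

*(ii) for $n\le u\le2n$, there are $\mathcal O(\lambda_m^{u/2}(v_mn)^{-d/2})$ $m$-avoiding walks of length $u$ with any prescribed flow.*

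*Proof.* Call a quantity *negligible* if it is $\mathcal O(e^{-\delta q})$. Let $\mathcal F$ be the Voronoi cell of $2\pi H^*$, where $H^*$ is the dual lattice. Put $\ell=q^{11}$. Let $X$ be the flow of a uniform walk in $\mathcal C_\ell$, and let $\chi(\theta)=E\,e^{\mathrm i\langle\theta,X\rangle}$. By (6), both $|\mathcal C_\ell|/\lambda_m^\ell-1$ and $z(\theta)^\ell-\chi(\theta)$ are negligible.

*Bound on $\chi$.* Resample the first variable node of the walk, conditionally on the rest, and let $X'$ be the new flow. By Jensen's inequality,
$$|\chi(\theta)|^2\le E\cos\langle\theta,X-X'\rangle.$$
The probability that $X=X'$ is the number of possible values of the rest of the walk, divided by $|\mathcal C_\ell|$. By (3) and $\lambda_m\ge ba_1$, this is at most
$$\frac{Ja_{\ell-1}}{|\mathcal C_\ell|}\le\frac{1.5+o(1)}{b^2L}<\frac12.$$
Given $X\ne X'$, the difference is the flow of an oriented 4-cycle. It is uniform among such flows, by symmetry under permutations of rows and columns.

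These flows $\gamma$ generate $H$. The average of $1-\cos\langle\theta,\gamma\rangle$ over them therefore vanishes in $\mathcal F$ only at zero, where its Hessian is positive definite. Hence
$$|\chi(\theta)|\le1-\delta|\theta|^2\qquad(\theta\in\mathcal F).\tag{8}$$

The space $H_{\mathbb R}$ is the tensor product of the standard representations of $S_J$ and $S_L$, and is irreducible under $S_J\times S_L$. Thus
$$E\langle\theta,X\rangle^2=v_m\ell\,|\theta|^2$$
for a scalar $v_m$. By (8) and $|X|=\mathcal O(\ell)$, we have $\delta\le v_m\ell=\mathcal O(\ell^2)$. In particular, $v_mn$ is at most a power of $q$, so negligible errors are $\mathcal O(q^{-2}(v_mn)^{-d/2})$.

*Proof of (i).* If $|\theta|\le q^{-12}$, then $\langle\theta,X\rangle=\mathcal O(1/q)$. Expanding the cosine gives
$$\log\chi(\theta)=-\tfrac12v_m\ell|\theta|^2\big(1+\mathcal O(q^{-2})\big)=\mathcal O(q^{-2}).$$
So $z(\theta)^\ell$ is close to one. It follows that $z(\theta)$ is real, and it is positive because $\ell$ is odd. Raising $z(\theta)^\ell$ to the power $n/\ell$, we find, up to a negligible error,
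$$z(\theta)^n=\exp\Big(-\tfrac12v_mn|\theta|^2\big(1+\mathcal O(q^{-2})\big)\Big).$$

If $\theta\in\mathcal F$ and $|\theta|>q^{-12}$, then (8) gives $|z(\theta)|^\ell\le1-\delta q^{-24}/2$. Since $n/\ell\ge q^{25}$, the quantity $|z(\theta)|^{n/4}$ is negligible. So is the integral of $e^{-v_mn|\theta|^2/2}$ over $|\theta|>q^{-12}$.

Now (i) follows from (6) and Fourier inversion over $\mathcal F$. The same estimates give
$$\int_{\mathcal F}|z(\theta)|^{n/4}\,d\theta=\mathcal O\big((v_mn)^{-d/2}\big).\tag{9}$$

*Proof of (ii).* After removing at most one edge from each end, it suffices to count $r$-step walks between two given check nodes, where $n/2-1\le r\le n$. Their flows lie in one coset of $H$. The sum of $e^{\mathrm i\langle\theta,f(w)\rangle}$ over these walks has the form $\alpha^{\mathsf T}M_\theta^{r-m}\beta$. Here $\alpha$ and $\beta$ have $Ja_m$ entries, each of modulus at most one.

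Write $r-m=2mk+s$ with $0\le s<2m$. Then $2mk\ge n/4$, and the entries of $M_\theta^s\beta$ have modulus at most $a_s$. By (3), (5), and Lemma 3 with $Q=(M_\theta/\lambda_m)^{2m}$,
$$|\alpha^{\mathsf T}M_\theta^{r-m}\beta|\le Ja_ma_s\lambda_m^{2mk}\|Q^k\|=\mathcal O\Big(\lambda_m^r\big(|z(\theta)|^{n/4}+0.95^k\big)\Big).$$
The term $0.95^k$ is negligible. Fourier inversion and (9) complete the proof. ∎

### C. Calculation of $W_c(h)$

**Proof of Theorem 2.** Let $q,m,n$ be as in Lemma 4, and let $c=2n$. Then $\mathcal W_c\subset\mathcal C_n$.

*Removal of the memory.* Suppose that $h=0$ or $|h|\ge n^{1/3}$. A walk in $\mathcal C_n\setminus\mathcal W_c$ with flow $h$ splits into two $m$-avoiding arcs, with flows $0$ and $h$. An arc with zero flow is longer than $2m$. So is an arc with flow of norm at least $n^{1/3}\ge q^{12}$, because $m=q^{10}$. Thus both arcs are longer than $2m$.

Choose the position, the flow and the length $u\le n$ of the shorter arc. Apply (4) to this arc, and Lemma 4(ii) to the other. The number of such walks is
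$$\mathcal O\Big(n\sum_{u>2m}u^{-5}\,\lambda_m^n(v_mn)^{-d/2}\Big)=\mathcal O\big(q^{-2}\lambda_m^n(v_mn)^{-d/2}\big),$$
since $nm^{-4}\le q^{-2}$. Therefore $W_c(h)$ is given by (7) for these $h$. For all other $h$, (7) is an upper bound.

*Convergence of the parameters.* Let $q'$ be odd with $q\le q'\le3q$, and put $m'=(q')^{10}$. For large $q$, both $n_1=\lfloor q^{38}/2\rfloor$ and $2n_1$ are admissible for $q$ and for $q'$. Comparing the two formulas for $W_{2n}(0)$ gives
$$n\log\frac{\lambda_m}{\lambda_{m'}}-\frac d2\log\frac{v_m}{v_{m'}}=\mathcal O(q^{-2})\qquad(n=n_1,\ 2n_1).$$
Hence $\log(\lambda_m/\lambda_{m'})=\mathcal O(q^{-40})$ and $\log(v_m/v_{m'})=\mathcal O(q^{-2})$.

Summing these estimates along $q,3q,9q,\ldots$ shows that $\log\lambda_m$ and $\log v_m$ are Cauchy sequences in the odd integer $q$. There are thus $\lambda,v\in(0,\infty)$ with
$$\lambda_m=\lambda\big(1+\mathcal O(q^{-40})\big),\qquad v_m=v\big(1+\mathcal O(q^{-2})\big).$$

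Set $\mu=\sqrt\lambda$ and $\sigma=\pi v$. Every large $n$ is admissible for some odd $q$, and then $\lambda_m^n\sim\lambda^n$. We obtain
$$W_c(h)=\frac{\mu^c}{V_c}\Big(e^{-\pi|h|^2/(\sigma c)}+o(1)\Big)\tag{10}$$
uniformly for $h=0$ and for $|h|\ge n^{1/3}$. The right-hand side is an upper bound for the remaining $h$. This proves (a).

For (b), note that
$$\sum_he^{-\pi|h|^2/(\sigma c)}\sim V_c,\qquad\sum_h\frac{W_c(h)}{W_c(0)}\le\frac{|\mathcal C_n|}{W_c(0)}\sim V_c.$$
Fix $K$. By (10), the terms of (b) with $|h|\le K\sqrt c$ sum to $o(V_c)$, since the $\mathcal O(c^{d/3})$ exceptional terms are bounded. Outside this ball, each of the two sums above is then at most $(\epsilon_K+o(1))V_c$, where $\epsilon_K\to0$ as $K\to\infty$. This proves (b).

Finally, a self-avoiding walk is $m$-avoiding for every $m$. The first bound in (c) follows from (4) by letting $q\to\infty$. The second follows from Lemma 4(ii) with $n=u$. ∎

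## V. Cycle Distribution of the Random Lift

We now prove Theorem 1. The formula for $T_1$ is Theorem 2(a). By (1),
$$\frac{N_c}{NT_1}=S-R_0-R_1,\qquad S=\sum_{h\in\Lambda}\frac{W_c(h)}{W_c(0)}.\tag{11}$$
Here $W_c(0)R_0$ counts the walks of $\mathcal W_c$ with zero flow that have an arc with flow in $\Lambda$. Similarly, $W_c(0)R_1$ counts those with flow in $\Lambda\setminus\{0\}$ that have such an arc.

All flows involved have entries in $[-c,c]$, and we may assume $N>2c^2$. A nonzero flow is then nonzero modulo $N$, and lies in $\Lambda$ with probability $1/N$. Two non-parallel flows have a $2\times2$ minor that is nonzero modulo $N$. The events that they lie in $\Lambda$ are therefore independent.

### A. Calculation of $E(N_c)$

By Theorem 2(b), $E(S)=1+(1+o(1))t$. A walk has at most $c^2$ arcs, and $R_0\le1$, so
$$E(R_0^2)\le E(R_0)\le c^2/N.\tag{12}$$

To bound $R_1$, consider the pairs $(w,w')$, where $w\in\mathcal W_c$ has nonzero flow and $w'$ is an arc of $w$. There are $\mathcal O(c^2\mu^c)$ such pairs. If $f(w')$ is parallel to $f(w)$, then $w'$ and its complementary arc have nonzero parallel flows. To count these pairs, choose the two cut points, the shorter arc, and one of at most $2c+1$ flows for the longer arc. By Theorem 2(c), their number is $\mathcal O(c^3\mu^cc^{-d/2})=\mathcal O(c^3W_c(0))$. Therefore
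$$E(R_1)\le B:=\sum_{(w,w')}\frac{\Pr\big(f(w),f(w')\in\Lambda\big)}{W_c(0)}=t\cdot\mathcal O\Big(\frac{c^3}{V_c}+\frac{c^2}N\Big)=o(t).\tag{13}$$
Equations (11)–(13) prove (a).

Each $h\in H\setminus NH$ lies in $\Lambda$ with probability $1/N$, and $W_c$ vanishes on $NH\setminus\{0\}$. Theorem 2(b) thus gives
$$E\Big|S-\sum_{h\in\Lambda}e^{-\pi|h|^2/(\sigma c)}\Big|\le\frac{o(V_c)}N+\sum_{h\in NH\setminus\{0\}}e^{-\pi|h|^2/(\sigma c)}=o(1+t).$$
Together with (11)–(13), this proves (b).

### B. Calculation of $\mathrm{Var}(N_c)$

Only pairs of nonzero parallel flows contribute to $\mathrm{Var}(S)$. Each such ordered pair has a unique form $(ry,\pm sy)$, with $r,s$ coprime positive integers and $y\in H\setminus\{0\}$. Since $W_c(-h)=W_c(h)$,
$$\mathrm{Var}(S)=\frac2N\Big(1-\frac1N\Big)\sum_{\gcd(r,s)=1}\ \sum_{y\ne0}\frac{W_c(ry)W_c(sy)}{W_c(0)^2}.$$
For fixed $r$ and $s$, Theorem 2(a) and (b) show that the inner sum is
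$$\sum_ye^{-\pi(r^2+s^2)|y|^2/(\sigma c)}+o(V_c)=\big((r^2+s^2)^{-d/2}+o(1)\big)V_c.$$

To sum over $r$ and $s$, we bound the number of walks in $\mathcal W_c$ with flow in $sH\setminus\{0\}$. There are none if $s>c$. If $3\le s\le c$, the flow of the first $\lfloor s/3\rfloor$ edges is determined by its residue modulo $s$, and hence by the rest of the walk. By Theorem 2(c), there are $\mathcal O(\mu^cs^{-d/2})$ such walks. This bound also holds for $s\le2$.

Using Theorem 2(a) for the other factor, we see that the inner sum is $\mathcal O(V_c\max(r,s)^{-d/2})$. Dominated convergence gives
$$\mathrm{Var}(S)\sim\kappa_d\,t.\tag{14}$$

Now assume that $t$ is bounded. Fix a pair $(w,w')$ in (13), and condition on $f(w),f(w')\in\Lambda$. A flow outside the span of these two flows modulo $N$ still lies in $\Lambda$ with probability $1/N$. The span projects injectively onto some two coordinates, so it contains at most $(2c+1)^2$ matrices with entries in $[-c,c]$. The conditional expectation of $S-1$ is therefore $\mathcal O(t+c^2)=\mathcal O(c^2)$.

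Since $R_1\le S-1$ and $1/N=\mathcal O(1/V_c)$, we get
$$E(R_1^2)\le E\big(R_1(S-1)\big)=\mathcal O(c^2B)=t\cdot\mathcal O(c^5/V_c)=o(t).$$
By (12), also $E(R_0^2)\le tc^2/V_c=o(t)$. With (11) and (14), this gives $\mathrm{Var}(N_c)\sim(NT_1)^2\kappa_dt$, which is (c).

### C. The Limit Distribution

If $t\to0$ or $t\to\infty$, then (14) gives $\mathrm{Var}(S)=o(E(S)^2)$. Chebyshev's inequality and (11)–(13) show that $N_c/E(N_c)\to1$ in probability.

Suppose that $t\to\tau\in(0,\infty)$. The homomorphism $H\to\mathbb Z_N$ that defines $\Lambda$ is uniform, because each basis 4-cycle has an edge that belongs to no other basis 4-cycle. It is nonzero with probability $1-N^{-d}$, and given this, $\Lambda$ is uniform among the sublattices of index $N$ in $H$. By Theorem 3 and the invariance of Haar measure, $N^{-1/d}\Lambda$ converges in distribution to $\mathcal L$. Moreover,
$$\sum_{h\in\Lambda}e^{-\pi|h|^2/(\sigma c)}=\Theta_t(N^{-1/d}\Lambda).$$
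The theta series converges locally uniformly, and is thus jointly continuous in $t$ and the lattice. The continuous mapping theorem and (b) give (d). This completes the proof of Theorem 1. ∎

**Proof of Corollary 1.** The lift has $NT_1(1-R_0)$ inevitable $c$-cycles, and $R_0\to0$ in probability. Consider a subsequence on which $t$ has a limit in $[0,\infty]$. If the limit is $0$, the fraction of inevitable cycles tends to one. If it is $\infty$, the fraction tends to zero. If it is $\tau\in(0,\infty)$, the fraction converges in distribution to $1/\Theta_\tau(\mathcal L)<1$. Since $t\to0$ is equivalent to $c=o(N^{2/d})$, the first claim follows.

The function $\Theta_\tau$ is continuous, and it tends to infinity as the shortest vector of the lattice tends to zero. Haar measure has full support, so $\Theta_\tau(\mathcal L)$ is not almost surely constant. The second claim now follows from (a) and (d). ∎

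## VI. Conclusion

We studied cycles of growing length $c=o(\sqrt N)$ in random cyclic lifts of prime degree $N$ of a fixed fully-connected protograph with $J\ge3$ and $L\ge100$. The fixed-length picture of [1] persists for $c=o(N^{2/d})$. At the scale $N^{2/d}$, the count follows the theta series of the lattice defined by the exponent matrix, and it varies by constant factors from code to code. Above this scale, the count is concentrated again, around $\mu^c/c$, and inevitable cycles form a vanishing fraction of it.

The results are asymptotic, and $\mu$ and $\sigma$ are obtained as limits rather than in closed form. The condition $L\ge100$ comes from the numerical estimates in Lemma 2. Smaller protographs, including the $3\times5$ example of [1], are not covered, and neither are composite lifting degrees.

## Appendix I

**Proof of Lemma 1.** Let $Y$ be the difference of two independent samples from $\nu$, and let $Y'$ be an independent copy of $Y$. Put $\phi(\theta)=|\hat\nu(\theta)|^2=E\cos(\theta\cdot Y)$. Then
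$$\int\phi(\theta)\phi(2\theta)=\Pr(Y+2Y'=0)\le\Pr(Y\in2\mathbb Z^D)\,\|\nu\|_\infty\le\rho\|\nu\|_\infty.$$
By Jensen's inequality, $\phi(2\theta)\ge2\phi(\theta)^2-1$. On the set where $\phi\ge3/4$, the integrand is thus at least $3/32$, and elsewhere it is nonnegative. This set therefore has measure at most $11\rho\|\nu\|_\infty$, and $|\hat\nu|^k\le1$ on it. Off this set, $|\hat\nu|^k\le(3/4)^{k/2-1}\phi$. Since $\int\phi=\Pr(Y=0)\le\|\nu\|_\infty$, the lemma follows. ∎

**Proof of Lemma 3.** After a unitary conjugation, $Q$ is upper triangular. Let $r\ge0$ be the largest integer for which the leading $r\times r$ block has squared Frobenius norm at most $0.85$. Split the indices into $\{1,\ldots,r\}$, $\{r+1\}$ and the rest, omitting any group that is absent.

By the maximality of $r$, the first and third diagonal blocks both have norm at most $\sqrt{0.85}<0.98\varrho$. The middle block is an eigenvalue, and has modulus at most $\varrho$. Each off-diagonal block has norm at most $2\varrho$.

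In the block expansion of $Q^k$, every nonzero product has at most two off-diagonal factors. Boundedly many products have exactly $i$ factors equal to the first diagonal block and $j$ equal to the third. Each of them has norm at most $4\cdot0.98^{\,i+j}\varrho^k$. Summing over $i,j\ge0$ proves the lemma. ∎
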